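\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{gameruleset}{Ruleset}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\begin{document}

\begin{center}
{\large\bf Transverse Wave: a short, direct proof of PSPACE-completeness}
\vskip 10pt
Claude. Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\centerline{\bf Abstract}
\noindent
In this paper, we give a short proof of the theorem of Burke, Ferland, and Teng that \ruleset{Demi-Quantum Boolean Nim}, \ruleset{Transverse Wave}, \ruleset{Crosswise AND}, and \ruleset{Crosswise OR} are \PSPACE-complete. The earlier proof rests on Schaefer's theorem for \ruleset{Avoid True}, which in turn rests on the hardness of a formula game with free order of play. We replace this chain by one reduction from quantified Boolean formulas. The board has one row for each clause, one row for each variable, and three columns for each variable, and a single reply refutes any move made out of order. Schaefer's theorem for \ruleset{Avoid True} follows as a corollary.

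\section{The Game and Its Complexity}

Burke, Ferland, and Teng \cite{BFTWave} introduced \ruleset{Transverse Wave} as a game that a child can learn and that is nevertheless intractable. Its rules take a few lines. Our aim is an explanation of its intractability that is not much longer.

\subsection{A Grid Game and Its Boolean Forms}

All games below have two players who move alternately, and a player with no feasible move loses.

\begin{gameruleset}[\ruleset{Transverse Wave}]
A position is a nonempty rectangular grid of green and purple cells. A move selects a column $c$ that has a green cell. Every row that was purple at $c$ becomes entirely purple, and so does column $c$.
\end{gameruleset}

\begin{gameruleset}[\ruleset{Crosswise AND}; \ruleset{Crosswise OR}]
A position is a Boolean matrix. In \ruleset{Crosswise AND}, a move selects a column $c$ containing a $1$, takes the AND of each row with that row's entry at $c$, and then sets column $c$ to $0$. \ruleset{Crosswise OR} is the same with $0$ and $1$ exchanged and OR in place of AND.
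\end{gameruleset}

\begin{gameruleset}[\ruleset{Demi-Quantum Boolean Nim}]
A position is a list of \ruleset{Nim} positions, called realizations, on a common set of heaps, with at most one pebble in each heap. A move selects a heap that is nonempty in some realization. The realizations in which this heap is empty are discarded, and the others lose their pebble on it.
\end{gameruleset}

As observed in \cite{BFTWave}, these are one game in four notations. Read a $1$ in \ruleset{Crosswise AND}, a $0$ in \ruleset{Crosswise OR}, or a pebble as a green cell, and read a discarded realization as an all-purple row. Call the set of columns in which a row is green its \emph{green set}. In every notation, $c$ is feasible when it lies in some green set, and selecting it changes each green set $A$ by
\begin{equation}\label{eq:move}
A\ \longmapsto\ \begin{cases} A\setminus\{c\} & \text{if } c\in A,\\ \emptyset & \text{otherwise.}\end{cases}
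\end{equation}
So it suffices to prove the following theorem for \ruleset{Transverse Wave}.

\begin{theorem}[Intractability; {\cite[Theorem 3]{BFTWave}}]\label{thm:main}
For each of \ruleset{Demi-Quantum Boolean Nim}, \ruleset{Transverse Wave}, \ruleset{Crosswise AND}, and \ruleset{Crosswise OR}, it is \PSPACE-complete to decide whether the first player can force a win from a given position.
\end{theorem}

The only outside result that we use is that deciding the truth of a closed quantified Boolean formula (QBF), in prenex conjunctive normal form, is \PSPACE-complete \cite{StockmeyerMeyer,Stockmeyer}.

\subsection{Connection to Earlier Proofs}

The proof in \cite{BFTWave}, building on \cite{BFTQuantum}, identifies the game with \ruleset{Avoid True} and then cites Schaefer \cite{Schaefer} for hardness. The identification is easy, and the work lies in the citation. As recounted in \cite{BFTQuantum}, Schaefer reaches \ruleset{Avoid True} from \ruleset{Partition-Free QBF}, in which each player assigns their own variables in any order. That game needs a hardness proof of its own; see also Rahman and Watson \cite{RahmanWatson}. The resulting chain is
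\[
\text{QBF}\ \to\ \ruleset{Partition-Free QBF}\ \to\ \ruleset{Avoid True}\ \to\ \ruleset{Transverse Wave}.
\]
Recent work, such as Hashimoto's on two-level poset games \cite{Hashimoto}, still cites Schaefer for the hardness of \ruleset{Avoid True}, and we are not aware of a more direct proof in the literature.

We keep two of Schaefer's ideas. The first is to represent clauses by rows and let the parity of the surviving rows decide the winner. This drives his reduction to \ruleset{Avoid True}, and is isolated in \cite[Lemma 4.1]{BFTQuantum}. The second is to enforce the quantifier order by giving the opponent a winning reply to each move made out of order. This is the plan of his proof for \ruleset{Node Kayles}, reproduced in \cite[Theorem 3.4]{CKNS}. Our contribution is the staircase of \emph{guard rows} in Section~\ref{sec:board}. It enforces the order on the grid itself, with one row and one extra column per variable, so that no intermediate game is needed.

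\section{Living Rows and Parity}

From now on we identify each row with its \emph{initial} green set. Let $S$ be the set of columns selected so far, and call a row $R$ \emph{alive} if $S\subseteq R$. Thus a move kills the living rows that do not contain it, and dead rows stay dead.

\begin{proposition}[Feasibility and Parity]\label{prop:rows}
At any point of a game:
\begin{enumerate}
\item[(a)] a column is feasible if and only if it has not been selected and belongs to a living row;
\item[(b)] however play continues, the total number of moves, counted from the start, will be $|R|$ for some row $R$ that is now alive.
\end{enumerate}
\end{proposition}

\begin{proof}
By (\ref{eq:move}) and induction, the current green set of $R$ is $R\setminus S$ if $R$ is alive, and is empty otherwise. This gives (a). By (a), every move leaves some row alive. So some row $R$ is alive when the game ends, and then $S=R$, since a column of $R\setminus S$ would be feasible. This gives (b).
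\end{proof}

In particular, if all living rows have odd size then the first player wins, and if all have even size then the second player wins.

\section{Quantified Boolean Formulas in \ruleset{Transverse Wave}}

\subsection{Clause Rows and Guard Rows}\label{sec:board}

We start from a QBF
\[
\Phi=\exists x_1\,\forall x_2\cdots\exists x_{n-1}\,\forall x_n\ (C_1\wedge\cdots\wedge C_m),
\]
in which $n$ is even and each clause $C_j$ is a set of literals of \emph{even size}. This loses no generality. Insert unused variables so that the quantifiers alternate as shown and $x_n$ is unused, and then add the literal $x_n$ to every clause of odd size. Truth is preserved, because $\forall x_n$ distributes over the conjunction and $\forall x_n\,(C\vee x_n)$ is equivalent to $C$ when $C$ does not mention $x_n$.

Let $L=\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$. The columns of our board are the $2n$ literals in $L$ and $n$ further columns $z_1,\dots,z_n$. Its rows are
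\begin{align*}
\text{the \emph{clause rows}}\quad K_j&=L\setminus C_j &&(1\le j\le m),\\
\text{the \emph{guard rows}}\quad G_i&=\bigl(L\setminus\{x_i,\bar x_i\}\bigr)\cup\{z_i,\dots,z_n\} &&(1\le i\le n).
\end{align*}
Figure~\ref{fig:board} shows an example. Since $n$ and $|C_j|$ are even,
\begin{equation}\label{eq:parity}
|K_j|\equiv 0 \qquad\text{and}\qquad |G_i|=3n-i-1\equiv i+1 \pmod 2 .
\end{equation}

\begin{figure}[ht]
\[
\begin{array}{c|cccccccc|cccc|c}
 & x_1&\bar x_1&x_2&\bar x_2&x_3&\bar x_3&x_4&\bar x_4& z_1&z_2&z_3&z_4&\text{size}\\ \hline
K_1&0&1&0&1&1&1&1&1&0&0&0&0&6\\
K_2&1&1&1&0&0&1&1&1&0&0&0&0&6\\
K_3&1&0&0&1&1&0&0&1&0&0&0&0&4\\ \hline
G_1&0&0&1&1&1&1&1&1&1&1&1&1&10\\
G_2&1&1&0&0&1&1&1&1&0&1&1&1&9\\
G_3&1&1&1&1&0&0&1&1&0&0&1&1&8\\
G_4&1&1&1&1&1&1&0&0&0&0&0&1&7
\end{array}
\]
\caption{The board for the clauses $(x_1\vee x_2)$, $(\bar x_2\vee x_3)$, $(\bar x_1\vee x_2\vee\bar x_3\vee x_4)$, with $1$ for green and $0$ for purple. If the first player opens with anything other than $x_1$ or $\bar x_1$, then $G_1$ survives. Selecting $z_1$, if it is not already selected, kills every other row, and the game lasts ten moves.}
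\label{fig:board}
\end{figure}

For $i\le n$, call the $i$th move of a game \emph{orderly} if it selects $x_i$ or $\bar x_i$. We read such a move as making the selected literal true. If exactly $t\le n$ moves have been made and all were orderly, then the definitions of the rows give:
\begin{equation}\label{eq:alive}
\begin{aligned}
&\text{$G_k$ is alive if and only if $k>t$;}\\
&\text{$K_j$ is alive if and only if no literal of $C_j$ has been made true.}
\end{aligned}
\end{equation}

\subsection{Enforcing the Order of Play}

\begin{lemma}[Disorder Loses]\label{lem:order}
Let $i\le n$. If the first $i-1$ moves are orderly and move $i$ is not, then the opponent of the player who made move $i$ can force a win.
\end{lemma}

\begin{proof}
Just before move $i$, the rows $G_1,\dots,G_{i-1}$ are dead and $G_i$ is alive. A column $z_k$ lies only in the rows $G_1,\dots,G_k$. Hence $z_1,\dots,z_{i-1}$ are infeasible, and $G_i$ is the only living row that contains $z_i$.

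The columns outside $G_i$ are $x_i,\bar x_i,z_1,\dots,z_{i-1}$. Move $i$ is none of these, so $G_i$ survives it. The opponent now selects $z_i$, unless move $i$ was $z_i$ itself. In either case $G_i$ is left as the only living row. By Proposition~\ref{prop:rows}(b) and (\ref{eq:parity}), the game lasts $|G_i|\equiv i+1 \pmod 2$ moves, so the opponent moves last.
\end{proof}

\subsection{Intractability of \ruleset{Transverse Wave}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
No column is selected twice, so a depth-first search of the game tree uses polynomial space. For hardness, the $(m+n)\times 3n$ board above can be built in polynomial time. We show that the first player wins on it if and only if $\Phi$ is true.

In the usual game on $\Phi$, the players alternately assign $x_1,\dots,x_n$ in order, and the first player wins if all clauses are satisfied. The first player has a winning strategy if $\Phi$ is true, and the second player has one if $\Phi$ is false. Let the player who has this strategy follow it on the board by orderly moves. For $i<n$, both choices for an orderly $i$th move are feasible, since they lie in the living row $G_n$. If the other player makes a move that is not orderly, Lemma~\ref{lem:order} supplies a win.

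So we may assume that the first $n-1$ moves are orderly, and it is the second player's turn. An orderly $n$th move would kill the last guard row. By (\ref{eq:alive}), such a move is feasible exactly when the assignment that it completes falsifies some clause.
\begin{itemize}
\item If $\Phi$ is true, the first player's strategy ensures that both values of $x_n$ satisfy all clauses. No orderly move is feasible, so the second player either cannot move or loses by Lemma~\ref{lem:order}.
\item If $\Phi$ is false, the second player's strategy gives a value of $x_n$ that falsifies a clause. This move is feasible, and only clause rows survive it. They all have even size, so the second player wins by Proposition~\ref{prop:rows}(b).\qedhere
\end{itemize}
\end{proof}

\subsection{Connection to \ruleset{Avoid True}}

The result cited in the earlier proof is now a consequence.

\begin{gameruleset}[\ruleset{Avoid True}]
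The game is played on a set of variables, all initially false, and a CNF formula without negations. A move changes one false variable to true, and is feasible if the formula remains false.
\end{gameruleset}

\begin{corollary}[Schaefer \cite{Schaefer}]
Deciding the winner of \ruleset{Avoid True} is \PSPACE-complete.
\end{corollary}

\begin{proof}
Depth-first search again gives membership. For hardness, use the translation of \cite{BFTQuantum,BFTWave}: given a board, take its columns as variables and the purple cells of each row as a clause. A clause is false exactly when its row is alive. By Proposition~\ref{prop:rows}(a), the two games allow the same sequences of moves, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions and Future Work}

The reduction gives each kind of row one job. Clause rows record which clauses are still unsatisfied. The guard $G_i$ obliges the player making move $i$ to assign $x_i$, since otherwise the opponent isolates that guard and wins on parity.

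Burke, Ferland, and Teng \cite{BFTWave} ask how many purple cells per column are needed before the game becomes intractable. Our boards do not address this, as $z_1$ is purple in every row but one. It would be interesting to find an equally simple way to enforce the order of play with a bounded number of purple cells in each column.

\end{document}
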